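\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Direct Sum Theorem for Linear Approximations to Additive Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear approximations to additive histogram kernels are built one bin at a time. We prove that this practice is optimal up to logarithmic factors, for every kernel. Suppose that $m$ features, which may mix the bins in any nonlinear way, approximate an additive kernel on $d$ bins with uniform error $\eps$. Then a single bin can be approximated with error $O(\eps)$ by $O((1+m/d)\log^4(1/\eps)\log n)$ features, where $n$ is the number of values a bin can take. The same argument gives a direct sum theorem for the approximate rank of an arbitrary real matrix. For the histogram intersection kernel we remove the logarithms and show that $\Theta(d\,\eps^{-2/3})$ features are necessary and sufficient, for all $d\ge2$ and all small $\eps$.
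\end{abstract}

\section{Introduction}
Many of the kernels used to compare histograms are additive: they compare two descriptors bin by bin and sum the scores. The $\chi^2$, intersection and Jensen--Shannon kernels all have this form. On large datasets such a kernel is replaced by an inner product of explicit features, so that a linear learner can be used. The number of features then determines both the memory and the training time.

The usual way to find these features is to approximate the kernel of one bin and to concatenate $d$ copies of the result. Li, Lebanon and Sminchisescu~\cite{LLS} do so for the $\chi^2$ kernel with a geometrically convergent series. They name the intersection kernel as a further candidate for analytic expansions. They also shorten their final random features by principal component analysis (PCA), which mixes all the bins. This suggests a basic question. Can a map that sees the whole histogram be much shorter than every bin-by-bin map of the same accuracy?

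For the mean square error it can, since a random projection reaches root mean square error $\eps$ with $O(\eps^{-2})$ features however large $d$ is. The guarantees in~\cite{LLS} are uniform, that is, they hold for all pairs of inputs. In this paper we show that under a uniform guarantee the answer is no. Every approximation on $d$ bins contains an approximation of one bin that is shorter by a factor of $d$, up to logarithms. Statements of this type are called direct sum theorems. Ours assumes no smoothness, homogeneity or spectral decay of the kernel, and its losses do not depend on $d$. A variant covers every low-rank factorization, including signed features and different maps for training and testing points.

We also use the method to determine the cost of the intersection kernel, which is $\Theta(d\,\eps^{-2/3})$ features. With $N$ features per bin, the best possible error is therefore of order $N^{-3/2}$, whether or not the bins are mixed.

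The proof has three ingredients. First, we average the given map over all bins but one, and show that these averages inherit a weak form of its accuracy. Second, we use couplings of the two inputs to show that averages from different bins are nearly orthogonal, so that a typical bin can occupy only its share of the dimensions. Both steps depend on an input distribution and control only average errors. The third ingredient is a fixed point argument, which chooses the distribution so that these averages control the worst case.

Section II reviews earlier work, and Section III states the results. Section IV studies the averaged maps, and Section V proves the direct sum theorems. Section VI treats the intersection kernel, and Section VII lists what remains open. The couplings are constructed in the Appendix.

\section{Related Work}
Bin-by-bin maps were given by Maji and Berg~\cite{MB} for the intersection kernel and by Vedaldi and Zisserman~\cite{VZ} for homogeneous kernels. Perronnin et al.~\cite{PSL} apply kernel PCA in each bin. For the intersection kernel on normalized histograms, Kahane's approximation of the Wilson helix~\cite{Kahane} yields $O(d/\eps)$ features. These are all upper bounds.

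Lower bounds for arbitrary embeddings are known from dimension reduction. Those of Larsen and Nelson~\cite{LN} and of Alon and Klartag~\cite{AK} concern worst-case point sets, whereas our point set is prescribed. For prescribed sets one has covering arguments~\cite{ITS} and Alon's bound on perturbed identity matrices~\cite{Alon}. A useful test case is the fraction of positions in which two words of length $d$ agree, over an alphabet of about $\eps^{-2}$ symbols. Alon's bound, applied to a code, gives about $d/\eps$ features. Lemma~\ref{lem:hamming} gives the correct order $d/\eps^2$.

The closest earlier result is the theorem of Malykhin and Ryutin~\cite{MR} that a product of octahedra is badly approximated by subspaces of half the dimension. It corresponds to this test case when the features are assumed to be sums of functions of single bins. We allow arbitrary features and arbitrary kernels. Approximate rank is studied in~\cite{ALSV}, and product theorems for related quantities under tensor products appear in~\cite{LSS}. We know of no earlier direct sum theorem for the feature dimension or the approximate rank of additive kernels.

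Several of our tools are borrowed. Isolating a linear part by an inequality for polynomials follows Pisier~\cite{Pisier}. The correlated signs in the Appendix are due to Krivine~\cite{Krivine}, and the truncation argument there follows Haagerup and Musat~\cite{HM}. Ridge leverage is standard in kernel approximation~\cite{Bach}, and placing a distribution on the points of largest leverage goes back to Kiefer and Wolfowitz~\cite{KW}. The choice of vectors in Section VI-B uses an argument of Gluskin~\cite{Gluskin}.

\section{Additive Kernels and their Feature Dimension}
The letters $C$ and $c$ stand for positive absolute constants, which may change between occurrences. We write $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

For a positive semidefinite kernel $k$ on a set $X$, let $D_\eps(k)$ be the least $m$ for which some map $\phi:X\to\R^m$ satisfies
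\[
|\ip{\phi(a)}{\phi(b)}-k(a,b)|\le\eps\qquad\text{for all }a,b\in X.
\]
For any real matrix $k$, the approximate rank $R_\eps(k)$ is the least rank of a matrix whose entries are within $\eps$ of those of $k$. The additive kernel on $d$ bins is
\[
k_d(x,y)=\frac1d\sum_{i=1}^d k(x_i,y_i),\qquad x,y\in X^d .
\]
If $k$ is homogeneous of degree one and $X=[0,1]$, this is the usual additive kernel evaluated at $x/d$ and $y/d$. Concatenation shows that $D_\eps(k_d)\le d\,D_\eps(k)$ and $R_\eps(k_d)\le d\,R_\eps(k)$. Our main results are converses.

\begin{theorem}\label{thm:main}
Let $k$ be a positive semidefinite kernel on $n\ge2$ points with $k(a,a)\le1$. Let $d\ge1$ and $0<\eps\le1/2$, and put $L=\log(1/\eps)$ and $N=1+D_\eps(k_d)/d$. Then
\begin{align}
D_{C\eps}(k)&\le CNL^4\log n,\label{eq:main1}\\
D_{C\eps L^2\sqrt N}(k)&\le CN.\label{eq:main2}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:rank}
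Let $k$ be any real $n\times n$ matrix with $n\ge2$. Let $d\ge1$, $\eps>0$ and $N=1+R_\eps(k_d)/d$. Then
\[
R_{C\eps\log^4(nd)}(k)\le CN\log n .
\]
\end{theorem}

Theorem~\ref{thm:main} extends to infinite $X$. In \eqref{eq:main1} one takes for $n$ the size of an $\eps$-net in the distance $\sup_b|k(a,b)-k(a',b)|$, and rounds inputs to the net. For a Lipschitz kernel on $[0,1]$ this gives $\log n=O(L)$. Inequality \eqref{eq:main2} does not involve $n$ and extends by compactness.

The second inequality is the useful one for rapidly convergent expansions. For the $\chi^2$ kernel on $[0,1]$, the series of~\cite{LLS} gives $N=O(L^2)$ if each of the parameters $1,\frac12,\frac14,\dots$ down to about $\eps$ is repeated $O(L)$ times. So any map with $m$ features and error $\eps$ is matched by a bin-by-bin map with $O(m+d)$ features and error $O(\eps L^3)$.

The last result is sharp, and holds on normalized histograms.

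\begin{theorem}\label{thm:int}
Let $I_d(x,y)=\sum_i\min(x_i,y_i)$ on $\{x\in\R^d:x_i\ge0,\ \sum_ix_i=1\}$. For all $d\ge2$ and $0<\eps\le c$,
\[
c\,d\,\eps^{-2/3}\le D_\eps(I_d)\le C\,d\,\eps^{-2/3}.
\]
The upper bound is attained by a bin-by-bin map.
\end{theorem}

\section{The Additive Part of an Approximation}
In this section and the next, $k$ is a symmetric matrix on a set $X$ of $n\ge2$ points and $K=d\,k_d$. We are given a symmetric matrix $M$ on $X^d$ with
\[
\rank M\le m,\qquad |M(x,y)-K(x,y)|\le\eps d .
\]

Fix probability vectors $\mu_1,\dots,\mu_d$ on $X$ with full support, and let $P_\mu$ be their product. Give $\Omega=\{1,\dots,d\}\times X$ the measure $\mu(i,a)=\mu_i(a)$, which has total mass $d$. We regard the coordinate $x_i$ as the point $(i,x_i)$ of $\Omega$. A function on $\Omega\times\Omega$ is identified with its integral operator on $L^2(\mu)$, and its norms are those of this operator.

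Let $\bar M$ and $\bar K$ be $M$ and $K$ centered in both arguments under $P_\mu$. Let $\bar k_i$ be $k$ centered in both arguments under $\mu_i$. Then $\bar K(x,y)=\sum_i\bar k_i(x_i,y_i)$, and $\mathcal E=\bar M-\bar K$ satisfies
\[
|\mathcal E|\le\eta:=4\eps d .
\]
For independent $x,y\sim P_\mu$, a point $\omega$ in bin $i$ and a point $\omega'$ in bin $j$, define
\[
G(\omega,\omega')=\E[\bar M(x,y)\mid x_i=\omega,\ y_j=\omega'],\qquad
\Delta=G-\operatorname{diag}(\bar k_1,\dots,\bar k_d).
\]
The operator $G$ has rank at most $m$, and it is positive semidefinite if $M$ is. We write $G_i$ and $\Delta_i$ for the diagonal blocks. In each argument, $\Delta$ has mean zero over each bin. The additive part of the error is
\[
B(x,y)=\sum_{i,j}\Delta(x_i,y_j).
\]

The function $B$ can be much larger than $\mathcal E$ at individual points, so we bound its expectation instead. A \emph{coupling} is a random pair $(x,y)$ in which both $x$ and $y$ have law $P_\mu$. It is a \emph{product coupling} if the pairs $(x_i,y_i)$ are independent. Put
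\[
q_x(j,b)=\Pr(y_j=b\mid x)/\mu_j(b),
\]
and define $q_y$ with the roles exchanged. The \emph{spread} of the coupling is the least $t$ for which $\E\|q_x\|_{L^2(\mu)}^2$ and $\E\|q_y\|_{L^2(\mu)}^2$ are both at most $t^2d$. An independent pair has spread $1$.

\begin{lemma}\label{lem:markov}
Suppose that a polynomial $\sum_sc_s\rho^s$ has absolute value at most $\eta$ on $[0,\frac12]$, and that $|c_s|\le A\eta$ for $s\ge2$. Then $|c_1|\le C\eta\log^2(2+A)$.
\end{lemma}
\begin{proof}
Truncate at degree $J=\lceil\log_2(2+A)\rceil$. The truncated polynomial is bounded by $2\eta$ on $[0,\frac12]$. Markov's inequality for polynomials bounds its derivative there by $8J^2\eta$.
\end{proof}

\begin{lemma}\label{lem:linear}
(a) Suppose that $M(x,y)=\ip{\phi(x)}{\phi(y)}$ and that $\|\bar k_i\|_\op\le\lambda$ for all $i$. Then $|\E B|\le C\eps d$ for every product coupling, and $|\E B|\le C\eps d\log^2(2+\lambda/\eps)$ for every coupling of spread at most $5$.

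(b) For any $M$ with $m\le nd$, every coupling satisfies $|\E B|\le C\eps d\log^4(nd)$.
\end{lemma}
\begin{proof}
Write $f=\sum_sf_s$ for the Hoeffding decomposition under $P_\mu$. Here $f_s$ is a sum of terms that depend on $s$ coordinates and have mean zero in each of them, and the $f_s$ are orthogonal. For $0\le\rho\le1$, the function $T_\rho f=\sum_s\rho^sf_s$ is the average of $f$ when each coordinate is resampled with probability $1-\rho$.

(a) Let $r=\sum_{s\ge2}\phi_s$. Since $B(x,y)=\ip{\phi_1(x)}{\phi_1(y)}-\bar K(x,y)$, we have
\begin{equation}\label{eq:split}
\mathcal E=B+\ip{\phi_1(x)}{r(y)}+\ip{r(x)}{\phi_1(y)}+\ip{r(x)}{r(y)} .
\end{equation}
If $y$ is obtained from $x$ by resampling, then $e(\rho)=\E\,\mathcal E$ is a multiple of $\rho$ plus $\sum_{s\ge2}\rho^s\E|\phi_s|^2$. Therefore
\[
\E|r|^2\le2\left(e(1)-2e(\tfrac12)\right)\le6\eta .
\]
Under every coupling, the last term of \eqref{eq:split} thus has expectation at most $6\eta$ in absolute value. Under a product coupling, $\E[\phi_1(y)\mid x]$ is a sum of functions of single coordinates of $x$, so it is orthogonal to $r$. The two middle terms then have mean zero, and $|\E B|\le7\eta$.

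Now let the spread be at most $5$, and put $g(x)=\E[\phi(y)\mid x]-\E\phi$. With $y,y'$ conditionally independent copies given $x$,
\[
|g(x)|^2=\E[\bar M(y,y')\mid x]\le\E[\bar K(y,y')\mid x]+\eta\le\lambda\|q_x\|^2+\eta .
\]
The polynomial $\E[(T_\rho\otimes I)\mathcal E(x,y)]=\sum_sc_s\rho^s$ is bounded by $\eta$ on $[0,1]$. Its coefficients satisfy
\[
c_1=\E B+\E\ip{\phi_1(x)}{r(y)},\qquad
|c_s|=|\E\ip{\phi_s(x)}{g(x)}|\le\sqrt{6\eta(25\lambda d+\eta)}\quad(s\ge2).
\]
Lemma~\ref{lem:markov} gives $|c_1|\le C\eta\log^2(2+\lambda/\eps)$. The coefficient $c_1'$ obtained by exchanging $x$ and $y$ has the same bound. By \eqref{eq:split},
\[
\E B=c_1+c_1'-\E\,\mathcal E+\E\ip{r(x)}{r(y)},
\]
which proves (a).

(b) The polynomial $\E[(T_\rho\otimes T_\sigma)\mathcal E(x,y)]=\sum_{s,t\ge1}c_{st}\rho^s\sigma^t$ is bounded by $\eta$ on $[0,1]^2$, and $c_{11}=\E B$. As an operator on $L^2(P_\mu)$, $\mathcal E$ has rank at most $2nd$ and Frobenius norm at most $\eta$. Its nuclear norm is therefore at most $\eta\sqrt{2nd}$. Expanding $\mathcal E$ in singular functions and applying Cauchy--Schwarz gives $|c_{st}|\le\eta\sqrt{2nd}$. Apply Lemma~\ref{lem:markov} in $\rho$ for each fixed $\sigma\in[0,\frac12]$, and then apply it to $\sum_tc_{1t}\sigma^t$.
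\end{proof}

The next lemma turns bounds on expectations into bounds on matrix norms. It is proved in the Appendix.

\begin{lemma}\label{lem:decomp}
Suppose that $|\E B|\le\beta d$ for every coupling of spread at most $5$, and let $0<\delta<1$. There is a set $\Omega'\subseteq\Omega$ with $\mu(\Omega\setminus\Omega')\le\delta d$ such that the restriction of $\Delta$ to $\Omega'\times\Omega'$ equals $\Delta'+\Delta''$, where
\[
\|\Delta'\|_F\le C\beta\sqrt d/\delta,\qquad\|\Delta''\|_*\le C\beta d .
\]
\end{lemma}

Since $\Omega\times\Omega$ has mass $d^2$, a typical entry of $\Delta'$ is of order at most $\beta/\sqrt d$. In this sense different bins are nearly orthogonal.

\section{Extracting an Approximation for a Single Bin}
\subsection{Degrees of Freedom}
For a symmetric operator $H$ and a threshold $\theta>0$, put
\[
\tau(H)=|H|(|H|+\theta)^{-1},\qquad\df(H)=\tr\tau(H).
\]
Let $(s_r,f_r)$ be the eigenvalues and orthonormal eigenfunctions of $G_i$ on $L^2(\mu_i)$. The leverage of a symbol $a$ in bin $i$ is
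\[
\ell_i(a)=\sum_r\frac{|s_r|}{|s_r|+\theta}f_r(a)^2,\qquad\text{so that}\quad\int\ell_i\,d\mu_i=\df(G_i).
\]
Lemma~\ref{lem:decomp} discards some symbols. We first check that discarding little leverage preserves a fixed fraction of the degrees of freedom.

\begin{lemma}\label{lem:trim}
Let $Q$ be an orthogonal projection and $P=I-Q$. Then
\[
\df(H)\le C_1\big(\df(PHP)+\tr Q\tau(H)\big),\qquad C_1=680 .
\]
\end{lemma}
\begin{proof}
Scale so that $\theta=1$, and let $\kappa=\tr Q\tau(H)$. For an operator $Z$ with singular values $\sigma_j$, define
\[
f(Z)=\sum_j\min(\sigma_j,1)=\min_{Z'}\big(\rank Z'+\|Z-Z'\|_*\big).
\]
This function is subadditive and does not increase under multiplication by contractions. For symmetric operators, $\df\le f\le2\df$.

Let $E$ be the spectral projection on $\{|H|>1\}$, of rank $r$. Put $H_0=H(I-E)$ and $t=\|H_0\|_*$, so that $f(H)=r+t$. Both $\tr QE$ and $\tr Q|H_0|$ are at most $2\kappa$. For $Z=PHEP+H_0$, Cauchy--Schwarz gives
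\[
\|Z-PHP\|_*=\|H_0-PH_0P\|_*\le2\|QH_0\|_*\le2\sqrt{2\kappa t}.
\]
Since $Z-H_0$ has rank at most $r$, we have $f(Z)\ge t-r$. On the range of $E$, at most $4\kappa$ eigenvalues of $EPE$ are below $\frac12$. Hence $EZE=(EPE)H(EPE)$ has at least $r-8\kappa$ singular values of size at least $\frac14$, and $f(Z)\ge(r-8\kappa)/4$. Adding eight times the second bound to the first gives $9f(Z)\ge f(H)-16\kappa$. Thus
\[
f(H)\le9f(PHP)+16\kappa+18\sqrt{2\kappa f(H)}\le9f(PHP)+340\kappa+\tfrac12f(H),
\]
and the lemma follows.
\end{proof}

\subsection{Choosing the Input Distribution}
Each block $G_i$ depends on the distributions of all the bins. We therefore choose these distributions simultaneously, so that every bin gives constant weight to its own worst inputs.

\begin{lemma}\label{lem:fixed}
Suppose that, for every choice of $\mu_1,\dots,\mu_d$, we have $|\E B|\le\alpha d$ for product couplings and $|\E B|\le\beta d$ for couplings of spread at most $5$. Let $N\ge\max(1,m/d)$ and $\theta=\beta/\sqrt N$. Then, for some choice of the distributions and some bin $i$,
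\[
\max_{a,b}|G_i(a,b)-\bar k_i(a,b)|\le48\alpha,\qquad\max_a\ell_i(a)\le CN .
\]
\end{lemma}
\begin{proof}
For each $i$, take a probability vector $\xi_i$ on $X$ and a probability vector $\pi_i$ on $X\times X$, with marginals $\pi_i^1,\pi_i^2$. Set
\begin{equation}\label{eq:mix}
\mu_i=\tfrac14\left(\xi_i+\pi_i^1+\pi_i^2+\text{uniform}\right).
\end{equation}
All weights are at least $1/(4n)$, so $\ell_i$ and $\Delta_i$ depend continuously on the state $(\xi_j,\pi_j)_{j\le d}$. Associate with each state the set of all states in which every $\xi_i$ is supported on the maximizers of its $\ell_i$, and every $\pi_i$ on the maximizers of its $|\Delta_i|$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we use from now on. Put $e_i=\max|\Delta_i|$ and $\Lambda_i=\max\ell_i$. By \eqref{eq:mix},
\begin{equation}\label{eq:lev}
\Lambda_i\le4\df(G_i).
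\end{equation}

\emph{The errors $e_i$.} Let $\nu_i$ be the restriction of $\pi_i/4$ to $\{\Delta_i\ge0\}$, and let $w_i\le\frac14$ be its mass. Its marginals $\nu_i^1,\nu_i^2$ are dominated by $\mu_i$. Hence
\[
\gamma_i=\nu_i+\frac{(\mu_i-\nu_i^1)\otimes(\mu_i-\nu_i^2)}{1-w_i}
\]
is a probability measure with both marginals equal to $\mu_i$. Since $\Delta_i$ is centered,
\[
\int\Delta_i\,d\gamma_i\ge w_ie_i-\frac{w_i^2e_i}{1-w_i}\ge\frac23w_ie_i .
\]
Under the product of the $\gamma_i$, the terms of $B$ with $i\ne j$ have mean zero. It follows that $\sum_iw_ie_i\le\frac32\alpha d$. The same argument on $\{\Delta_i<0\}$ gives $\sum_i(\frac14-w_i)e_i\le\frac32\alpha d$. Therefore
\begin{equation}\label{eq:errors}
\sum_ie_i\le12\alpha d .
\end{equation}

\emph{The degrees of freedom.} Apply Lemma~\ref{lem:decomp} with $\delta=1/(32C_1)$. Let $G'$ be the restriction of $G$ to $\Omega'\times\Omega'$. Write $G'=H+O$, where $H$ is its block diagonal part, with blocks $G_i'$. The off-diagonal blocks of $G$ are those of $\Delta$, and removing the diagonal blocks at most doubles either norm. So $O=O'+O''$ with $\|O'\|_F\le C\beta\sqrt d$ and $\|O''\|_*\le C\beta d$.

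The operator $Y=\theta\operatorname{sign}(H)(|H|+\theta)^{-1}$ is block diagonal, with $\|Y\|_\op\le1$ and $\|YH\|_\op\le\theta$. In particular $\tr YO=0$. Let $\Pi$ be the orthogonal projection onto the range of $YG'$, which has dimension at most $m$. Then
\[
\theta\df(H)=\tr YG'=\tr\Pi YH+\tr\Pi YO\le\theta m+C\beta\sqrt{md}+C\beta d .
\]
With our choice of $\theta$ this gives
\begin{equation}\label{eq:dof}
\sum_i\df(G_i')=\df(H)\le CNd .
\end{equation}

\emph{A good bin.} Let $\delta_i$ be the mass discarded from bin $i$, so that $\sum_i\delta_i\le\delta d$. By \eqref{eq:errors} and \eqref{eq:dof}, each of the three conditions
\[
e_i\le48\alpha,\qquad\df(G_i')\le4CN,\qquad\delta_i\le4\delta
\]
fails for at most a quarter of the bins. Take a bin that satisfies all three. Apply Lemma~\ref{lem:trim} to $G_i$, with $Q$ the restriction to the discarded symbols, for which $\tr Q\tau(G_i)\le\delta_i\Lambda_i$. Together with \eqref{eq:lev}, this yields
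\[
\Lambda_i\le4C_1\df(G_i')+4C_1\delta_i\Lambda_i\le4C_1\df(G_i')+\tfrac12\Lambda_i .
\]
Hence $\Lambda_i\le CN$.
\end{proof}

\subsection{Principal Components and a Random Projection}
Take the bin provided by Lemma~\ref{lem:fixed}. At most $2\df(G_i)\le CN$ eigenvalues of $G_i$ exceed $\theta$ in absolute value. The remaining components form vectors $v(a)=(\sqrt{|s_r|}f_r(a))_{|s_r|\le\theta}$, and
\begin{equation}\label{eq:tail}
|v(a)|^2\le2\theta\,\ell_i(a)\le C\beta\sqrt N\qquad\text{for every }a\in X.
\end{equation}
These components contribute $\ip{v(a)}{Sv(b)}$ to $G_i(a,b)$, where $S$ is a diagonal matrix of signs. If $G_i$ is positive semidefinite then $S=I$.

We use the Johnson--Lindenstrauss lemma~\cite{JL} in the following form. Given $2n$ vectors of squared length at most $\gamma$, and $p\ge C\log n$, some linear map into $\R^p$ changes all their inner products by at most $C\gamma\sqrt{(\log n)/p}$. We keep the leading components and project the others. This approximates $\bar k_i$ with rank $CN+p$ and uniform error
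\begin{equation}\label{eq:total}
C\alpha+C\beta\sqrt{N(\log n)/p}.
\end{equation}
Algorithm~\ref{alg} summarizes the construction for feature maps. Its first step is an existence statement, and we make no claim about running time.

\begin{algorithm}[h]
\caption{From an approximation on $d$ bins to an approximation on one bin.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A feature map $\phi:X^d\to\R^m$ for $K$ with uniform error $\eps d$.
\STATE Choose the distributions $\mu_1,\dots,\mu_d$ and the bin $i$ by Lemma~\ref{lem:fixed}.
\STATE Form the averaged features $\E[\phi(x)\mid x_i=a]-\E\phi$ for $a\in X$.
\STATE Perform PCA under $\mu_i$, and keep the components of variance above $\theta$.
\STATE Append a random projection of the other components.
\STATE Undo the centering by \eqref{eq:uncenter}.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply an optimal feature map for $k_d$ by $\sqrt d$, and let $M$ be its Gram matrix. For all distributions, $\|\bar k_i\|_\op\le\tr\bar k_i\le1$. By Lemma~\ref{lem:linear}(a), Lemma~\ref{lem:fixed} applies with $\alpha=C\eps$ and $\beta=C\eps L^2$. Taking $p=\lceil CNL^4\log n\rceil$ in \eqref{eq:total} gives a feature map for $\bar k_i$ with error $C\eps$. If instead we drop the vectors $v(a)$, then by \eqref{eq:tail} we get $CN$ features and error $C\eps L^2\sqrt N$.

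It remains to pass from a feature map $w$ for $\bar k_i$, with error at most $e>0$, to a feature map for $k$. Write $k(a,b)=\ip{\kappa(a)}{\kappa(b)}$, let $\kappa_0=\int\kappa\,d\mu_i$, and put $h(a)=\ip{\kappa(a)-\kappa_0}{\kappa_0}$. Then
\[
k(a,b)=\bar k_i(a,b)+h(a)+h(b)+|\kappa_0|^2 .
\]
For every $u\in\R^X$, Cauchy--Schwarz gives
\[
\Big(\sum_au_ah(a)\Big)^2\le|\kappa_0|^2\sum_{a,b}u_au_b\bar k_i(a,b)
\le|\kappa_0|^2\Big(\Big|\sum_au_aw(a)\Big|^2+e\|u\|_1^2\Big).
\]
By the Hahn--Banach theorem there are a vector $z$, a number $t$ and a function $f$ such that
\[
h(a)=\ip{w(a)}{z}+tf(a),\qquad|f(a)|\le\sqrt e,\qquad|z|^2+t^2\le|\kappa_0|^2 .
\]
The map
\begin{equation}\label{eq:uncenter}
a\mapsto\Big(w(a)+z,\ f(a)+t,\ \sqrt{|\kappa_0|^2-|z|^2-t^2}\Big)
\end{equation}
has inner products $\ip{w(a)}{w(b)}+f(a)f(b)+h(a)+h(b)+|\kappa_0|^2$. It approximates $k$ with error $2e$ and uses two more features than $w$.
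\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Replace $k$ by the symmetric matrix
\[
k'\big((a,a'),(b,b')\big)=k(a,b')+k(b,a')
\]
on $n^2$ points, and symmetrize an optimal approximation of $k_d$ in the same way. The rank and the error at most double, and the new rank is at most $2nd\le n^2d$. By Lemma~\ref{lem:linear}(b), Lemma~\ref{lem:fixed} applies to $k'$ with $2N$ in place of $N$ and with $\alpha=\beta=C\eps\log^4(nd)$. Take $p=\lceil CN\log n\rceil$ in \eqref{eq:total}. Undoing the centering adds at most $2$ to the rank. Fixing $a'$ and $b$ then recovers $k$ up to an additive constant, which adds at most $1$.
\end{proof}

\section{The Histogram Intersection Kernel}
\subsection{The Lower Bound}
The logarithm in Lemma~\ref{lem:linear}(a) disappears when the kernel has no large eigenvalues. This gives a sharp result for the test case of Section II, where one-hot encoding is exact with $nd$ features.

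\begin{lemma}\label{lem:hamming}
Let $k$ be the identity matrix on $n\ge4$ points. There is an absolute constant $c_0>0$ such that $D_{c_0/\sqrt n}(k_d)>nd/4$ for all $d\ge1$.
\end{lemma}
\begin{proof}
Suppose that $m\le nd/4$ features suffice, and take all $\mu_i$ uniform. The operator $\bar k_i$ is $1/n$ times the projection onto functions of mean zero. By Lemma~\ref{lem:linear}(a), Lemma~\ref{lem:decomp} applies with
\[
\beta=Cc_0\log^2(2+1/c_0)/\sqrt n .
\]
Take $\delta=\frac14$, so that $\Omega'$ has at least $3nd/4$ points. Consider the functions that are supported on $\Omega'$, have mean zero on each bin, and lie in the kernel of $G$. They form a space of dimension
\[
r\ge3nd/4-d-m\ge nd/4\ge d .
\]
On this space $\Delta$ acts as $-1/n$. If $\Pi$ is the orthogonal projection onto it, then
\[
r/n=|\tr\Pi\Delta|\le C\beta\sqrt{rd}+C\beta d\le C\beta\sqrt{rd}.
\]
Hence $\beta\ge c/\sqrt n$, which is false when $c_0$ is small enough.
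\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:int}]
Let $\phi$ approximate $I_d$ with error $\eps$, and put $d'=\lfloor d/2\rfloor$. Identify $a\in[0,1]^{d'}$ with the histogram $(a_1,1-a_1,\dots,a_{d'},1-a_{d'})/d'$, padded with a zero if $d$ is odd. On these histograms the kernel equals $\frac1{d'}\sum_i(1-|a_i-b_i|)$.

Cut $[0,1]$ into $n$ equal intervals. Let $p_j^+$ be the point mass at the midpoint of the $j$th interval, and let $p_j^-$ be uniform on its two endpoints. The distribution function $F_j$ of $p_j^+-p_j^-$ equals $\pm\frac12$ on that interval and vanishes elsewhere. Integration by parts gives
\[
\iint(1-|a-b|)\,d(p_j^+-p_j^-)(a)\,d(p_l^+-p_l^-)(b)=2\int F_jF_l=\frac{\mathbf 1[j=l]}{2n}.
\]
For $z\in\{1,\dots,n\}^{d'}$ define
\[
\phi'(z)=\sqrt{2n}\left(\int\phi\,d\bigotimes_ip^+_{z_i}-\int\phi\,d\bigotimes_ip^-_{z_i}\right).
\]
Then $\ip{\phi'(z)}{\phi'(z')}$ is within $8n\eps$ of $\frac1{d'}\sum_i\mathbf 1[z_i=z_i']$. Choose $n=\lfloor(c_0/(8\eps))^{2/3}\rfloor$, which is at least $4$ for small $\eps$. By Lemma~\ref{lem:hamming}, $\phi$ has more than $nd'/4$ features.
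\end{proof}

\subsection{A Matching Approximation}
For normalized histograms $\sum_i\max(x_i,y_i)\le2$. The upper bound in Theorem~\ref{thm:int} therefore follows by applying the next lemma in every bin.

\begin{lemma}
For every even $p\ge2$ there is a map $F:[0,1]\to\R^{p+1}$ with
\[
|\ip{F(s)}{F(t)}-\min(s,t)|\le Cp^{-3/2}\max(s,t).
\]
\end{lemma}
\begin{proof}
For a dyadic interval $I\subseteq[0,1]$, let $\psi_I(t)$ be the integral over $[0,t]$ of its normalized Haar function. It vanishes outside the interior of $I$, and $0\le\psi_I(t)\le\min(|I|^{1/2},t|I|^{-1/2})$. Parseval's identity gives $\min(s,t)=st+\sum_I\psi_I(s)\psi_I(t)$. We take $F(t)=(t,\sum_I\psi_I(t)e_I)$ with unit vectors $e_I\in\R^p$, so that the error is
\begin{equation}\label{eq:haar}
\sum_{I\ne J}\psi_I(s)\psi_J(t)\ip{e_I}{e_J}.
\end{equation}

We choose the vectors one at a time, in order of decreasing interval length. If $J$ precedes $I$ and $|J|=2^r|I|$, put
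\[
w(I,J)=2^{r/4}\big(1+\operatorname{dist}(I,J)/|J|\big).
\]
For a fixed $I$, at most $\sum_{r\ge0}3T2^{-r/4}\le19T$ predecessors have $w\le T$. List the predecessors as $J_1,J_2,\dots$ in order of increasing $w$. Then $w(I,J_l)\ge l/19$.

Let $g$ be a standard Gaussian vector in a subspace of dimension $p/2$ that is orthogonal to $e_{J_l}$ for all $l\le p/2$. \v{S}id\'ak's inequality~\cite{Sidak} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. It gives
\[
\Pr\left(|\ip{g}{e_{J_l}}|\le4\sqrt{l/p}\ \text{ for all }l\right)\ge\prod_{l>p/2}\left(1-e^{-8l/p}\right)\ge e^{-p/4}.
\]
On the other hand, $\Pr(|g|\le c\sqrt p)\le e^{-p/2}$ for small $c$. So some $g$ satisfies all the constraints and has $|g|>c\sqrt p$. Set $e_I=g/|g|$. Then $|\ip{e_I}{e_J}|\le b(w(I,J))$, where $b$ is the nondecreasing function
\[
b(w)=\frac{C\sqrt w}{p}\,\mathbf 1[w>p/38].
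\]

To bound \eqref{eq:haar}, we may assume $\max(s,t)>0$. Round this maximum up to a power of two, $h$. Consider the lengths $|J|=2^{-j}h$ and $|I|=2^{-j-r}h$, with $j\in\mathbb Z$ and $r\ge0$. They contribute at most two nonzero terms. In each, the product of the two $\psi$ values is at most $h2^{-(|j|+|j+r|)/2}$. The intervals are at distance at most $h$, so
\[
w\le w_{j,r}:=2^{1+\max(j,0)+r/4}.
\]
For fixed $r$, the terms with $j\ge0$ sum to at most
\[
Ch2^{-r/4}\sum_{j\ge0}\frac{b(w_{j,r})}{w_{j,r}}\le Ch2^{-r/4}p^{-3/2}.
\]
The terms with $j<0$ sum to at most $2h(r+1)2^{-r/2}b(w_{0,r})\le Ch(r+1)2^{-r/4}p^{-3/2}$. Summing over $r$ completes the proof.
\end{proof}

\section{Conclusion}
Under a uniform error guarantee, the cost of an additive kernel is the number of bins times the cost of one bin, up to logarithmic factors and a constant factor in the error. For the intersection kernel the cost is $\Theta(d\,\eps^{-2/3})$.

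We do not know whether the logarithms in \eqref{eq:main1} are needed, or whether the loss in Theorem~\ref{thm:rank} can be made independent of $d$. The two general theorems concern bins that vary independently, and we have treated the normalization $\sum_ix_i=1$ only for the intersection kernel. The $\exp$-$\chi^2$ kernel is not additive, and our results do not cover it.

\appendix[Derivation of the Decomposition in Lemma~\ref{lem:decomp}]
For a function $W$ on $\Omega\times\Omega$ and $u,v\in X^d$, let $W[u,v]$ be the $d\times d$ matrix with entries $W(u_i,v_j)$. Put $\ip{\Delta}{W}=\iint\Delta W\,d\mu\,d\mu$. The row and column norms of $W$ are the $L^2(\mu)$ norms of $W(\omega,\cdot)$ and $W(\cdot,\omega')$. We shall prove that
\begin{equation}\label{eq:dual}
\ip{\Delta}{W}\le C\beta d
\end{equation}
whenever the operator norm and all row and column norms of $W$ are at most $1$. The large and the small entries of $W$ need different couplings.

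\medskip\noindent\textbf{Step 1: nuclear norms.} We claim that every coupling $(u,v)$ of spread at most $4$ satisfies
\begin{equation}\label{eq:nuclear}
\E\|\Delta[u,v]\|_*\le8\pi\beta d .
\end{equation}
Given $(u,v)$, choose a matrix $U$ with $\|U\|_\op\le1$ and $\sum_{i,j}U_{ij}\Delta(u_i,v_j)=\|\Delta[u,v]\|_*$. The operator norm is submultiplicative for entrywise products, so the matrix $(\sin(U_{ij}/2))$ has norm at most $\sinh\frac12<1$. It is therefore the cross-covariance of two jointly Gaussian standard vectors in $\R^d$. Let $\sigma,\sigma'$ be their sign vectors. Each is uniform on $\{\pm1\}^d$ given $(u,v)$, and
\[
\E[\sigma_i\sigma'_j\mid u,v]=\frac2\pi\arcsin\sin\frac{U_{ij}}2=\frac{U_{ij}}\pi .
\]

Let $x_i=u_i$ if $\sigma_i=1$, and otherwise let $x_i$ be a fresh sample from $\mu_i$. Define $y$ from $v$ and $\sigma'$ in the same way. Then $(x,y)$ is a coupling. Since $\sigma$ is independent of $(u,v)$,
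\[
\Pr(y_j=b\mid x)\le\E\big[\Pr(v_j=b\mid u)\bigm|x\big]+\mu_j(b),
\]
and likewise with the roles exchanged. By Jensen's inequality, $(x,y)$ has spread at most $5$. Fresh samples contribute nothing to $\E B$, because $\Delta$ is centered. Hence
\[
\E B(x,y)=\frac14\,\E\sum_{i,j}\Big(1+\frac{U_{ij}}\pi\Big)\Delta(u_i,v_j).
\]
Subtracting the same identity for $U=0$ gives \eqref{eq:nuclear}.

\medskip\noindent\textbf{Step 2: large entries.} Let $V\ge0$ have all row and column integrals, and all row and column norms, at most $1$. We claim that
\begin{equation}\label{eq:large}
\ip{|\Delta|}{V}\le C\beta d .
\end{equation}
Put $\rho(\omega)=1-\frac12\int V(\omega,\cdot)\,d\mu$ and $\rho'(\omega')=1-\frac12\int V(\cdot,\omega')\,d\mu$. Both take values in $[\frac12,1]$, and they have the same integral. The function
\[
p(\omega,\omega')=\tfrac12V(\omega,\omega')+\frac{\rho(\omega)\rho'(\omega')}{\int\rho\,d\mu}
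\]
has all row and column integrals equal to $1$, and all row and column norms at most $\frac52$.

Draw $d$ independent pairs $(\omega_t,\omega_t')$ from the probability measure $\frac1dp\,d\mu\,d\mu$. Let $u_i$ be the first $\omega_t$ that falls in bin $i$, or a fresh sample from $\mu_i$ if there is none. Define $v$ from the $\omega_t'$ in the same way. The $\omega_t$ are independent with law $\mu/d$, so conditioning on their bins shows that $u\sim P_\mu$. The same holds for $v$.

Given the $\omega_t$ and the fresh samples of $u$, the density of $v_j$ at $\omega'$ is at most $1+\sum_tp(\omega_t,\omega')$. This sum has mean $1$ and variance at most $25/4$, so its second moment is below $9$. The same is true with the roles exchanged. Thus $(u,v)$ has spread at most $4$.

Call $t$ good if both $\omega_t$ and $\omega_t'$ are the first in their bins. The good times select entries of $\Delta[u,v]$ in distinct rows and distinct columns. The absolute values of such entries sum to at most the nuclear norm. Given the $t$th pair, $t$ is good with probability at least $1-2(t-1)/d$. The positive parts of these numbers sum to at least $d/4$. Therefore
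\[
\E\|\Delta[u,v]\|_*\ge\tfrac14\ip{|\Delta|}{p}\ge\tfrac18\ip{|\Delta|}{V},
\]
and \eqref{eq:nuclear} gives \eqref{eq:large}.

\medskip\noindent\textbf{Step 3: small entries.} Let $\|W\|_\circ$ be the largest of $\max|W|$, $\|W\|_\op$ and all row and column norms of $W$. We claim that
\begin{equation}\label{eq:small}
\Gamma:=\max\{\ip{\Delta}{W}:\|W\|_\circ\le1\}\le C\beta d .
\end{equation}
Take a maximizer $W$, let $u,v\sim P_\mu$ be independent, and put $Z=W[u,v]$. Write $Z=Z_0+Z_1$ by splitting each singular value $s$ into $\min(s,2)$ and $(s-2)_+$. Note that $(s-2)_+\le s^2/8$. Define
\[
W'(\omega,\omega')=\E[(Z_1)_{ij}\mid u_i=\omega,\ v_j=\omega'].
\]
Then
\[
\Gamma=\E\sum_{i,j}\Delta(u_i,v_j)Z_{ij}\le2\,\E\|\Delta[u,v]\|_*+\ip{\Delta}{W'}.
\]
By \eqref{eq:nuclear}, it suffices to show that $\|W'\|_\circ\le\frac12$.

For $g\in L^2(\mu)$, write $g(v)=(g(v_j))_j$. Separating mean and variance gives
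\begin{equation}\label{eq:second}
\E|Zg(v)|^2=\int\E\Big(\sum_jW(\omega,v_j)g(v_j)\Big)^2d\mu(\omega)
\le\|Wg\|^2+\iint W(\omega,\omega')^2g(\omega')^2\le2\|g\|^2 .
\end{equation}
The same bound holds for $Z^\top$. Hence
\[
\ip{f}{W'g}=\E f(u)^\top Z_1g(v)\le\tfrac18\,\E\big[|Z^\top f(u)|\,|Zg(v)|\big]\le\tfrac14\|f\|\,\|g\|,
\]
so $\|W'\|_\op\le\frac14$.

Next, condition on $u_i=\omega$ and $v_j=\omega'$, and put $g=W(\omega,\cdot)$. Row $i$ of $Z$ is $g(v)$. Since $Z_1Z_1^\top\preceq(ZZ^\top)^2/64$, the squared length of row $i$ of $Z_1$ is at most $|Zg(v)|^2/64$. We bound the conditional mean of $|Zg(v)|^2$ in two parts.
\begin{itemize}
\item Coordinate $i$ of $Zg(v)$ is $|g(v)|^2$. It has conditional mean at most $2$ and conditional variance at most $1$, so its second moment is at most $5$.
\item Consider the other coordinates together. Column $j$ of $Z$ contributes a vector of root mean square length at most $1$. The remaining columns contribute at most $\sqrt2$, by \eqref{eq:second} with $g$ set to zero on bin $j$. The second moment is therefore at most $(1+\sqrt2)^2<6$.
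\end{itemize}
So the squared length of row $i$ of $Z_1$ has conditional mean at most $11/64<\frac14$. By Jensen's inequality, all entries and all row norms of $W'$ are at most $\frac12$ in absolute value. Columns are treated in the same way. This proves \eqref{eq:small}.

\medskip\noindent\textbf{Step 4: duality.} Let $W$ be as in \eqref{eq:dual}, and put $W_1=W\mathbf 1[|W|>1]$. Since $|W_1|\le\min(|W|,W^2)$, Step 2 applies to $V=|W_1|$. Schur's test gives $\|W_1\|_\op\le1$, so $\|W-W_1\|_\circ\le2$. Now \eqref{eq:large} and \eqref{eq:small} imply \eqref{eq:dual}.

The dual of a maximum of norms is the infimal convolution of their duals. Thus \eqref{eq:dual} gives a decomposition $\Delta=A+A'+\Delta''$ with
\[
\int\|A(\omega,\cdot)\|\,d\mu(\omega)+\int\|A'(\cdot,\omega)\|\,d\mu(\omega)+\|\Delta''\|_*\le C\beta d .
\]
Let $\Omega'$ be the set of $\omega$ with $\|A(\omega,\cdot)\|+\|A'(\cdot,\omega)\|\le C\beta/\delta$. Its complement has mass at most $\delta d$. On $\Omega'\times\Omega'$, the function $\Delta'=A+A'$ has Frobenius norm at most $2C\beta\sqrt d/\delta$. Restriction does not increase $\|\Delta''\|_*$. This proves Lemma~\ref{lem:decomp}. \hfill$\square$

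\end{document}
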